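# On the Value of Cross-Layer Information for Remote Source Monitoring over ALOHA Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An application that monitors a remote source usually sees only the packets decoded from that source, whereas lower layers also see idle slots, collisions and the packets of other nodes. We ask how much uncertainty this separation costs. We consider $m$ independent, identically distributed two-state Markov sources on a slotted collision channel without feedback, with a common transmission probability that depends on the previous and current source state. For all source parameters and every such policy of load $G$, the entire channel history lowers the conditional entropy given the last received value and its age by at most $C(1+G)^2(\ln m)^3/m$, with $C$ an absolute constant. The dependence on $m$ is optimal up to the logarithms. We then let $m\to\infty$ while the mean number $\nu$ of transitions per slot in the network vanishes, for a fixed stationary distribution $(\pi_0,\pi_1)$. The minimum entropy over these policies is asymptotic to $\gamma\nu\ln(1/\nu)$ at the application and to $\gamma\nu\ln\min(m,1/\nu)$ with cross-layer information, where $\gamma=(\sqrt{\pi_0}+\sqrt{\pi_1})^2/2$. One explicit policy attains both.

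## I. Introduction

Many sensor networks report to a common receiver through variants of ALOHA [3], without acknowledgments. The quality of the resulting knowledge has been measured by the age of information (AoI) [4], by the age of incorrect information [5], and by the entropy of the source state given the observations [1], [2], [6].

For two-state Markov sources, two receivers have been studied under the entropy metric. Cocco, Munari and Liva [2] condition on the history of channel outputs. When access depends on the source, every idle or collided slot is evidence about every node, so the optimal estimator is a hidden Markov filter for the network. They evaluate its entropy by density evolution, through an approximate model when sources are asymmetric. Unknown source statistics are treated in [7]. Munari [1] observes that an application rarely has access to these outputs, and conditions only on the last received value and its AoI. Approximating the interference as i.i.d., he obtains an explicit formula and optimizes the access probabilities numerically. Later work notes that cross-layer information could reduce the uncertainty and leaves it aside [8, Remark 3].

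We ask what the application loses. To our knowledge, no bound on the gap between the two entropies is available. Mean-field theory justifies treating contending nodes as independent in large networks [9], with errors of order $1/m$ in some models [10]. Those results concern the law of the network, however, and not its posterior after an arbitrarily long observation.

In the exact collision model, we show that the two entropies and the formula of [1] agree within $C(1+G)^2(\ln m)^3/m$, uniformly over the sources and policies of [1] (Theorem 1). At bounded load, that formula therefore gives the asymptotic performance of the optimal receiver of [2]. A small absolute gap can still be a large relative one when sources change rarely. For many nodes, vanishing transition rate $\nu$ and fixed asymmetry, we determine the optimized entropy of both receivers to first order (Theorem 2). Their ratio is asymptotic to $\max\{1,\ln(1/\nu)/\ln m\}$.

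The main observation is that two nodes which are in the same state, and are not heard afterwards, can exchange their subsequent trajectories without changing any channel output. Path switching for Markov chains is classical [11], [12]. Here it gives an exact posterior for a receiver with side information, so the network filter never has to be computed.

*Notation:* Entropies are in nats, $D(\cdot\|\cdot)$ is relative entropy, and $\bar x=1-x$ for a state $x$. The binary entropy function $h$ satisfies $h(u)\le u\ln(e/u)$ and $|h(u)-h(v)|\le h(|u-v|)$. The positive constants $c,C$ may change from line to line, and are absolute unless stated otherwise.

## II. System Model

We use the model of [1]. Each of $m\ge2$ nodes observes an independent stationary Markov chain $X^j_n\in\{0,1\}$, $n\in\mathbb Z$. The transition probabilities are $q_{xy}$, with $q_{01}=\alpha$ and $q_{10}=\beta$ in $(0,1)$. Thus $\pi_0=\beta/(\alpha+\beta)$, $\pi_1=1-\pi_0$, and the asymmetry factor is $\eta=\alpha/\beta$.

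A node with $(X^j_{n-1},X^j_n)=(x,y)$ sends its identity and current state in slot $n$ with probability $\lambda_{xy}$, using private randomness. A packet is delivered if and only if it is alone in its slot. There is no feedback. A *policy* is a vector $\boldsymbol\lambda=[\lambda_{00},\lambda_{01},\lambda_{10},\lambda_{11}]\in[0,1]^4$, common to all nodes. We set
$$\bar\lambda=\sum_{x,y}\pi_xq_{xy}\lambda_{xy},\qquad G=m\bar\lambda,\qquad p_s=(1-\bar\lambda)^{m-1}.$$

A node in state $x$ at time $n$ transmits in slot $n+1$ with probability $\tau_x=\sum_yq_{xy}\lambda_{xy}$. The source is reversible, so the node has transmitted in slot $n$ with probability $\sigma_x=\sum_yq_{xy}\lambda_{yx}$. Reversing time gives the same model with $\lambda_{01}$ and $\lambda_{10}$ exchanged, and hence with $\tau_x$ and $\sigma_x$ exchanged. Both have mean $\bar\lambda$ under $\pi$, so
$$\bar\lambda\le\tau:=\max(\tau_0,\tau_1,\sigma_0,\sigma_1)\le\bar\lambda/\min(\pi_0,\pi_1).\tag{1}$$

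We take node 1 as the reference, drop its superscript, and work at time $0$. Let $\hat X$ be its last delivered value and $\Delta\ge0$ the AoI. If nothing was ever delivered, set $\Delta=\infty$ and $\hat X=0$. We compare three quantities.

The first is the uncertainty of the *application* in the exact model,
$$H_{\mathsf A}=H(X_0\mid\Delta,\hat X).$$

The second, $H_{\mathsf M}$, is the same entropy under the *mean-field* law $\mathsf Q$, in which each packet of the reference node is delivered independently with probability $p_s$. This is the quantity computed in [1]. With $A_{xy}=q_{xy}(1-p_s\lambda_{xy})$,
$$\mathsf Q(\Delta=\delta,\hat X=x,X_0=y)=\pi_x\sigma_xp_s\,[\mathbf A^\delta]_{xy}.\tag{2}$$

For the third, let $Y$ be the sequence of channel outputs in all slots $n\le0$. An output reports an idle slot, the identity and value in a delivered packet, or, for a collision, the number of packets carrying each value. A *cross-layer observation* is any function $O$ of $Y$ that determines the set of collided slots and the times and values of the deliveries of the reference node. We write $H_{\mathsf C}=H(X_0\mid O)$, so that
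$$H(X_0\mid Y)\le H_{\mathsf C}\le H_{\mathsf A}.\tag{3}$$

**Remark.** *All results hold for every such $O$. They cover the state estimation entropy of [2], as well as receivers that count the packets in a collision. They do not cover receivers that extract identities from collisions, e.g., by interference cancellation, or that know the private randomness of the nodes.*

## III. Analysis

For $\delta\ge0$, let $U_\delta$ be the set of nodes with no delivery in slots $-\delta+1,\dots,0$. This set is determined by $Y$. Define
$$K^\delta_{xy}=\#\{j\in U_\delta:X^j_{-\delta}=x,\ X^j_0=y\},$$
together with $N^\delta_x=K^\delta_{x0}+K^\delta_{x1}$ and $K^\delta_{\bullet y}=K^\delta_{0y}+K^\delta_{1y}$. The first result describes a receiver that is told these counts.

**Proposition 1.** *(i) Let $\mathcal F_\delta$ be generated by $Y$, the states of all nodes at time $-\delta$, and the four counts $K^\delta_{xy}$. On the event $\{1\in U_\delta,\ X_{-\delta}=x\}$,*
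$$\mathsf P(X_0=y\mid\mathcal F_\delta)=K^\delta_{xy}/N^\delta_x .$$

*(ii) Let $\mathcal F'_\delta$ be generated by $Y$, $K^\delta_{\bullet0}$ and $K^\delta_{\bullet1}$. Let $V_j$ be the event that nodes $1$ and $j$ are in $U_\delta$ and have different states at all times $-\delta,\dots,0$. Then*
$$\mathbb E\Big[\mathbf 1\{1\in U_\delta\}\,\Big|\mathsf P(X_0=1\mid\mathcal F'_\delta)-\frac{K^\delta_{\bullet1}}{|U_\delta|}\Big|\Big]\le m\,\mathsf P(V_2).$$

*Proof.* Fix $j\ne1$, and let $s$ be the first time in $[-\delta,0]$ at which nodes $1$ and $j$ have the same state. Exchange their states and transmission decisions in slots $s+1,\dots,0$. If there is no such $s$, do nothing. This map is an involution. It preserves probability, because it only permutes the one-step factors in the probability of the two trajectories.

If $1,j\in U_\delta$, every exchanged packet lies in a collision, and each collision keeps the same values. On this event the map therefore preserves $Y$, $U_\delta$, the states at time $-\delta$ and the counts $K^\delta_{\bullet y}$. It preserves $V_j$, and outside $V_j$ it exchanges $X^1_0$ and $X^j_0$.

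If also $X^j_{-\delta}=X_{-\delta}=x$, it preserves all four counts. Hence the $N^\delta_x$ nodes of $U_\delta$ that were in state $x$ have the same posterior given $\mathcal F_\delta$. Their posterior probabilities of state $y$ sum to $K^\delta_{xy}$, which proves (i).

Likewise, for $1,j\in U_\delta$, the posteriors of the two nodes given $\mathcal F'_\delta$ differ by at most $\mathsf P(V_j\mid\mathcal F'_\delta)$. Averaging over $j\in U_\delta$ and taking expectations proves (ii). ∎

Cross-layer information can thus be bounded through the fluctuations of the counts. Write $g=1+G$ and $L=\ln m$. In Lemma 1 and Propositions 2–4 we assume
$$m\ge m_0,\qquad 0<\tau\le1/(gL),\tag{4}$$
where $m_0$ is a large absolute constant. The other cases are treated in the proof of Theorem 1.

Call time $t$ *typical* if both $\sum_j\tau_{X^j_t}$ and $\sum_j\sigma_{X^j_t}$ are within $30$ of $G$.

**Lemma 1.** *A given time is atypical with probability at most $m^{-40}$. Let $\Pi_t$ be the product of the factors $1-\tau_{X^j_t}$, or of the factors $1-\sigma_{X^j_t}$, over a fixed set of at least $m-2$ nodes. Then $cp_s\le\Pi_t\le Cp_s$ if $t$ is typical, and*
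$$\mathbb E[\Pi_t\mathbf 1\{t\text{ atypical}\}]\le Cp_sm^{-20}.$$

*Proof.* Each sum has mean $G$ and independent terms in $[0,\tau]$. By Bernstein's inequality [13], it deviates by more than $a$ with probability at most $2\exp(-a^2/(2G\tau+2a\tau/3))$. For $a=30$, this is at most $2m^{-45}$.

We have $G\tau\le1$, and $e^{-u-u^2}\le1-u\le e^{-u}$ on $[0,1/2]$. Hence $p_s$ is within constant factors of $e^{-G}$, and so is $\Pi_t$ at a typical time. Finally,
$$\mathbb E\,\Pi_t^2\le(1-2\bar\lambda+\bar\lambda\tau)^{m-2}\le Cp_s^2,$$
and the Cauchy–Schwarz inequality gives the last claim. ∎

We restrict attention to the window formed by the last
$$d=\lceil BL/(\tau p_s)\rceil$$
slots, where $B\ge4$ is an absolute constant chosen in Proposition 3. Note that $d\tau p_s\le CL$.

**Proposition 2.** *Let $\delta\le d$, and let $(K_0,K_1)$ be either $(K^\delta_{x0},K^\delta_{x1})$ or $(K^\delta_{\bullet0},K^\delta_{\bullet1})$. Set $N=K_0+K_1$. There is a deterministic distribution $p$ on $\{0,1\}$ such that $R=D\big((K_0/N,K_1/N)\,\|\,p\big)$, taken as $0$ if $N=0$, satisfies*
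$$R\le\ln(m+2),\qquad\mathbb E[NR]\le Cg^2L^2 .$$

*Proof.* Let $k_j$ count the slots of the window in which node $j$ and exactly one other node transmit. By Lemma 1, a slot that follows a typical time has this property with conditional probability at most $C\tau gp_s$, given the past. The contribution of these slots to $k_j$ is thus dominated by a binomial variable of mean at most $CgL$. For a large enough constant $C'$, it exceeds $\ell=C'gL$ with probability at most $m^{-5}$. The other slots contribute, in expectation, at most $d\cdot m\tau^2\cdot Cp_sm^{-20}\le CLm^{-19}$. Hence
$$\mathsf P(\max_jk_j>\ell)\le m^{-3}.$$

Let $K$ be $K_0$ or $K_1$, and let $K^{(j)}$ be the same count in the network with node $j$ removed. The trajectories of the nodes are independent, and $K^{(j)}$ does not depend on the $j$th. The Efron–Stein inequality [13, Ch. 3] then gives
$$\operatorname{Var}K\le\mathbb E\sum_j(K-K^{(j)})^2.$$

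Removing $j$ destroys no delivery of another node, so $K^{(j)}\le K$. If $i\ne j$ is counted in $K$ but not in $K^{(j)}$, then $i$ and $j$ are the only transmitters in some slot. Therefore
$$0\le K-K^{(j)}\le1+k_j,\qquad\sum_j(K-K^{(j)})\le K\,(1+\max_ik_i).$$
The sum of squares is thus at most $(1+\ell)^2K$ when $\max_jk_j\le\ell$, and it never exceeds $m^3$. It follows that $\operatorname{Var}K\le(1+\ell)^2\,\mathbb EK+1$.

Take $\kappa_y=1+\mathbb EK_y$ and $p_y=\kappa_y/(\kappa_0+\kappa_1)$. Then $p_y\ge1/(m+2)$, which bounds $R$. The function $\psi(a,b)=a\ln(a/b)-a+b$ satisfies $0\le\psi(a,b)\le(a-b)^2/b$, and
$$NR=\psi(K_0,\kappa_0)+\psi(K_1,\kappa_1)-\psi(N,\kappa_0+\kappa_1).$$
Hence $\mathbb E[NR]\le\sum_y(\operatorname{Var}K_y+1)/\kappa_y\le Cg^2L^2$. ∎

We can now compare the full history with a truncated form of the application's knowledge. Let $Z=(\Delta,\hat X)$ if $\Delta<d$, and $Z=\ast$ otherwise.

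**Proposition 3.** $H(X_0\mid Z)-H(X_0\mid Y)\le Cg^2L^3/m$.

*Proof.* Each event $E=\{Z=z\}$ is determined by $Y$, so both entropies split into contributions from these events. The contribution of $E$ to $H(X_0\mid Z)$ is at most $\mathbb E[\mathbf 1_E\ln(1/p_{X_0})]$ for any distribution $p$. Its contribution to $H(X_0\mid Y)$ can only decrease if we condition on $\mathcal F_\delta$ or $\mathcal F'_\delta$.

Let $z=(\delta,x)$, and take $p,N,R$ from Proposition 2 for $(K^\delta_{x0},K^\delta_{x1})$. By Proposition 1(i), the first contribution exceeds the second by at most $\mathbb E[\mathbf 1_ER]$. The event $E$ says that node 1 transmits alone in slot $-\delta$, that $X_{-\delta}=x$, and that $1\in U_\delta$. Given the states at time $-\delta$, the decisions in that slot are independent of everything later. With $\Pi=\prod_{j\ge2}(1-\sigma_{X^j_{-\delta}})$, Lemma 1 and the symmetry between nodes give
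$$\mathbb E[\mathbf 1_ER]=\sigma_x\,\mathbb E\big[\Pi\,\mathbf 1\{1\in U_\delta,X_{-\delta}=x\}R\big]\le C\tau p_s\Big(\frac{\mathbb E[NR]}m+\frac{\ln(m+2)}{m^{20}}\Big).$$
The sum over the $2d$ values of $(\delta,x)$ is at most $Cg^2L^3/m$.

For $z=\ast$ we have $E=\{1\in U_d\}$. We first bound $\mathsf P(V_2)$ for $\delta=d$. Reversing time in the window preserves $V_2$, so we may assume $\tau=\max(\tau_0,\tau_1)$. Suppose that nodes 1 and 2 have different states at a typical time. One of them transmits in the next slot with probability $\tau$, and so delivers with conditional probability at least $c\tau p_s$. By Markov's inequality, at least half of the times $-d,\dots,-1$ are typical, except with probability $2m^{-40}$. Thus
$$\mathsf P(V_2)\le(1-c\tau p_s)^{d/2}+2m^{-40}\le m^{-2}$$
for a large enough $B$. Here $c$ comes from Lemma 1 and does not depend on $B$.

Now take $p,N,R$ for $(K_0,K_1)=(K^d_{\bullet0},K^d_{\bullet1})$. By symmetry, the contribution of $E$ to $H(X_0\mid Z)$ is at most $\mathbb E[Nh(K_1/N)+NR]/m$. By Proposition 1(ii) and the concavity of $h$, its contribution to $H(X_0\mid Y)$ is at least $\mathbb E[Nh(K_1/N)]/m-h(1/m)$. The difference is at most $Cg^2L^2/m$. ∎

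It remains to relate $H(X_0\mid Z)$ to (2). We use Lindeberg's replacement method. The next lemma does not need (4).

**Lemma 2.** *Let $S$ be a finite set of slots, and let $s\notin S$.*

*(i) The probability that every slot of $S$ is used by at least one of the nodes $2,\dots,m$ is within $G\tau$ of $(1-p_s)^{|S|}$.*

*(ii) The probability that this happens and none of them uses $s$ is within $G\tau(1-\bar\lambda)^{m-2}$ of $p_s(1-p_s)^{|S|}$.*

*Proof.* Replace the nodes one at a time by nodes that transmit independently in each slot with probability $\bar\lambda$. At each step, condition on the other $m-2$ nodes. Unless the event has become impossible, it requires the node being replaced to transmit throughout some $S'\subseteq S$ and, in (ii), to be silent in $s$.

If at most one slot is involved, the replacement changes nothing. A node of either kind transmits in two given slots with probability at most $\bar\lambda\tau$. Hence both probabilities lie in $[0,\bar\lambda\tau]$ if $|S'|\ge2$, and in $[\bar\lambda-\bar\lambda\tau,\bar\lambda]$ if $|S'|=1$ and $s$ is involved. In (ii), the event remains possible only if the other nodes are silent in $s$, which has probability $(1-\bar\lambda)^{m-2}$. Summing over the $m-1$ steps proves both claims. ∎

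**Proposition 4.** $|H(X_0\mid Z)-H_{\mathsf M}|\le Cg^2L^2/m$.

*Proof.* We use the following bound from [14]. If two laws of a pair $(X,Z)$, with $X$ binary and $Z$ finite, are within total variation distance $v\le1/2$, their values of $H(X\mid Z)$ differ by at most $h(v)$.

Condition on the states and decisions of the reference node. The event $\{Z=(\delta,x),X_0=y\}$ is possible only if the node transmits in slot $-\delta$, and then for a single pair $(x,y)$. In that case it is an event of the form in Lemma 2(ii). Therefore
$$\sum_{z\ne\ast,\ y}\big|\mathsf P(Z=z,X_0=y)-\mathsf Q(Z=z,X_0=y)\big|\le d\bar\lambda\cdot2G\tau p_s\le Cg^2L/m.$$
The terms with $z=\ast$ add at most as much again, because $X_0$ has the same marginal under both laws. So $H(X_0\mid Z)$ and $H_{\mathsf Q}(X_0\mid Z)$ differ by at most $Cg^2L^2/m$.

Under $\mathsf Q$ and given $Z=\ast$, the variables $(\Delta,\hat X)$, $X_{-d}$, $X_0$ form a Markov chain. With $\mu=\mathsf Q(Z=\ast)$,
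$$0\le H_{\mathsf Q}(X_0\mid Z)-H_{\mathsf M}\le\mu\,I_{\mathsf Q}(X_{-d};X_0\mid Z=\ast).$$
This suffices if $\mu\le1/m$. Otherwise, note that
$$|\det\mathbf A|\le(A_{00}+A_{01})(A_{10}+A_{11})=(1-p_s\tau_0)(1-p_s\tau_1).$$
Exchanging $\lambda_{01}$ and $\lambda_{10}$ leaves $\det\mathbf A$ unchanged, so $|\det\mathbf A|\le1-p_s\tau$. The conditional law of $(X_{-d},X_0)$ is $\operatorname{diag}(\pi)\mathbf A^d/\mu$. Its total variation distance from the product of its marginals is
$$2\pi_0\pi_1|\det\mathbf A|^d/\mu^2\le2m^{2-B}\le2m^{-2}.$$
By [14] again, the mutual information is at most $h(2m^{-2})$. ∎

Combining these steps gives the first main result.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $m\ge2$, all $\alpha,\beta\in(0,1)$ and every policy $\boldsymbol\lambda$, any two of $H_{\mathsf A}$, $H_{\mathsf C}$ and $H_{\mathsf M}$ differ by at most*
$$C\,(1+G)^2\,\frac{(\ln m)^3}{m}.$$

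*Proof.* Under (4), combine (3) and $H_{\mathsf A}\le H(X_0\mid Z)$ with Propositions 3 and 4. The case $m<m_0$ is covered by enlarging $C$. If $\tau=0$, all three quantities equal $H(X_0)$. If $\tau>1/(gL)$, then (1) gives $\min(\pi_0,\pi_1)\le g^2L/m$, so all three are at most $H(X_0)\le Cg^2L^2/m$. ∎

## IV. Results and Discussion

At bounded load, Theorem 1 shows that the last value and its AoI are asymptotically sufficient for the current state. Even summed over the $m$ sources, the cross-layer gain is $O((\ln m)^3)$ nats. By Pinsker's inequality, the minimum error probabilities of the two receivers differ by at most $\sqrt{(H_{\mathsf A}-H_{\mathsf C})/2}$. We have not optimized $C$, so the theorem gives no useful numerical bound at a size such as $m=50$.

The order $1/m$ cannot be improved. Take $\alpha=1-1/m$, $\beta=1/m$ and $\boldsymbol\lambda=[1,0,1,0]$. Slots are then independent, a node transmits exactly when it is in state $0$, and $G=1$. Let $a=(1-p_s)/m$ and $b=1-p_s/m$, and let $b'\to1-2/e$ be the probability of a collision. Then $H_{\mathsf A}=b\,h(a/b)$ and $H_{\mathsf C}\le b'h(a/b')$. For large $m$,
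$$H_{\mathsf A}-H_{\mathsf C}\ge a\ln(b/b')-O(m^{-2})\ge0.84/m .$$

A cross-layer receiver might still prefer a different policy, possibly one of very high load. The next result bounds that advantage too.

**Corollary 1.** *For all $m\ge2$ and $\alpha,\beta\in(0,1)$, the infima of $H_{\mathsf A}$, $H_{\mathsf C}$ and $H_{\mathsf M}$ over $\boldsymbol\lambda\in[0,1]^4$ differ by at most $C(\ln m)^5/m$.*

*Proof.* Let $H^*=\inf H_{\mathsf M}$. By (2), $H_{\mathsf M}$ depends on the policy only through $p_s\boldsymbol\lambda$. If $G>1$, choose $u\in[0,1/m]$ with $u(1-u)^{m-1}=\bar\lambda p_s$. The policy $(u/\bar\lambda)\boldsymbol\lambda$ has load at most $1$ and the same $H_{\mathsf M}$. Theorem 1 now gives
$$\inf H_{\mathsf C}\le\inf H_{\mathsf A}\le H^*+CL^3/m.$$
It also gives $H_{\mathsf C}\ge H^*-CL^5/m$ whenever $G\le10L$.

Suppose $G>10L$, and set $\delta=m^2$. Then $p_s\le m^{-5}$, so $U_\delta$ contains every node except with probability $m^{-2}$. At this cost, the counts in Proposition 1(i) can be replaced by counts over all nodes. Given $N^\delta_x$, these are binomial. An empirical distribution $\hat p$ of $N$ independent binary samples from $p$ satisfies $\mathbb E[ND(\hat p\|p)]\le1$, by the $\chi^2$ bound. Summing over $x$ and using symmetry gives
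$$H_{\mathsf C}\ge H(X_0\mid X_{-\delta})-3/m.$$

For the policy with all entries $1/m$, the AoI is independent of the source and exceeds $m^2$ with probability at most $e^{-m/e}$. Since $H(X_0\mid X_{-k})$ is nondecreasing in $k$, we obtain $H^*\le H(X_0\mid X_{-\delta})+e^{-m/e}$. ∎

We turn to slowly varying sources, for which the entropies themselves can be smaller than $1/m$. Define
$$f=\pi_0\alpha=\pi_1\beta,\qquad\nu=2mf,\qquad\gamma=\tfrac12(\sqrt{\pi_0}+\sqrt{\pi_1})^2.$$
Here $\nu$ is the mean number of transitions per slot in the network. Label the states so that $\eta\ge1$, and consider the *square-root policy*
$$\boldsymbol\lambda^\circ=\Big[0,\ 1,\ 1,\ \frac{\sqrt{\alpha\beta}-\beta}{1-\beta}\Big].$$
For symmetric sources this is the reactive policy $[0,1,1,0]$ of [1], [2].

**Theorem 2.** *Fix $\eta\ge1$, and let $m\to\infty$ and $\nu\to0$ at arbitrary relative speeds. Then*
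$$\inf_{\boldsymbol\lambda}H_{\mathsf A}\sim\gamma\,\nu\ln\frac1\nu,\qquad\inf_{\boldsymbol\lambda}H_{\mathsf C}\sim\gamma\,\nu\ln\min\Big(m,\frac1\nu\Big).$$
*The policy $\boldsymbol\lambda^\circ$ attains both asymptotically. For policies with $\lambda_{11}=0$, both lower bounds hold with $1$ in place of $\gamma$.*

*Proof.* Constants may now depend on $\eta$.

*Upper bounds.* Under $\boldsymbol\lambda^\circ$ we have $\tau_0=\alpha$, $\tau_1=\sqrt{\alpha\beta}$ and $G=mf(1+\sqrt\eta)$. Every transition is transmitted, so $\hat X\ne X_0$ requires that the last packet of the reference node collided. If that packet was not sent at a transition, the preceding one must have collided too. The last packet was sent at a transition with probability $f/\tau_0+f/\tau_1$. Using $1-p_s\le G$ and Lemma 2(i),
$$P_e:=\mathsf P(\hat X\ne X_0)\le Gf\Big(\frac1{\tau_0}+\frac1{\tau_1}\Big)+G^2+G\tau=\gamma\nu+O(\nu^2).$$
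Thus $H_{\mathsf C}\le H_{\mathsf A}\le h(P_e)\le(1+o(1))\gamma\nu\ln(1/\nu)$.

Let $J$ be the event that some slot has collided since the last delivery of the reference node. It is determined by $O$, and $\hat X=X_0$ outside $J$. On $J$, either the node's last packet collided, or two other nodes transmitted together in a later slot. The mean number of such later slots is at most $1/\tau_1$, so $\mathsf P(J)\le G+G^2/\tau_1\le Cm\nu$. Since $u\ln(eb/u)$ increases for $u\le b$,
$$H_{\mathsf C}\le\mathsf P(J)\,h\Big(\frac{P_e}{\mathsf P(J)}\Big)\le P_e\ln\frac{eCm\nu}{P_e}\le(1+o(1))\gamma\nu\ln m .$$

*Lower bounds.* Take any sequence of policies. Call a transition *missed* if it is not delivered in its own slot. A transition into $y$ is missed with probability $\varepsilon_y=1-p_s\lambda_{\bar yy}$. Set $\varepsilon=\max_y\varepsilon_y$ and $\theta_y=1-A_{yy}$. Then
$$\varepsilon\ge1-p_s\ge\min(1,G)/3,\qquad\varepsilon\ge\nu/6.\tag{5}$$
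The second bound holds because $\varepsilon<1/2$ forces $G\ge\nu/2$. We also have
$$\pi_0\theta_0+\pi_1\theta_1=p_s\bar\lambda+f(\varepsilon_0+\varepsilon_1),\qquad(m-1)p_s\bar\lambda\le1-p_s\le\min_y\varepsilon_y .$$
Every subsequence therefore has a further one along which $\varepsilon_y/\varepsilon\to w_y$ and $m\theta_y/\varepsilon\to z_y$, with
$$\max(w_0,w_1)=1,\qquad\pi_0z_0+\pi_1z_1\le\min(w_0,w_1),\tag{6}$$
and along which $G$ is either bounded or tends to infinity. It suffices to prove the bounds there. If $G\to\infty$, then $\varepsilon\to1$ and $G(1-\bar\lambda)^{m-2}\to0$.

Fix $M\ge1$ and redefine the window length as $d=\lceil Mm/\varepsilon\rceil$. Constants may also depend on $M$ and on the subsequence. By (1) and (5), given any past, a node has a missed transition in the next slot with probability at most
$$Cf\big(\varepsilon+\min(1,m\tau)\big)\le Cf\varepsilon\le C\nu/d.\tag{7}$$
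Let $\Delta'=\min(\Delta,d)$ and $W=\{X_0\ne X_{-\Delta'}\}$. We bound the probability of $W$, and then the posterior probability that each receiver assigns to it.

*Step 1: the probability of $W$.* For $0\le t<d$, let $W_{y,t}$ be the event that the reference node has a missed transition into $y$ in slot $-t$, and no later transition or delivery. These events are disjoint. Each implies $W$ unless the node has two missed transitions in the window, which by (7) has probability $O(\nu^2)$. Uniformly in $t$,
$$\mathsf P(W_{y,t})\ge f\varepsilon_y(1-\theta_y)^t-o(f\varepsilon).$$
For bounded $G$, this follows from Lemma 2(i): the first term is $\mathsf Q(W_{y,t})$, and $G\tau\le C\varepsilon/m$. For $G\to\infty$, a union bound gives $\mathsf P(W_{y,t})\ge f\big(1-dq_{y\bar y}-p_s(1+d\tau)\big)=f(1-o(1))$. Summing over $y$ and $t$,
$$\liminf\frac{\mathsf P(W)}\nu\ge\Gamma_M:=\frac12\sum_yw_y\int_0^Me^{-z_yu}\,du.\tag{8}$$

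*Step 2: the application.* Reveal $\Delta'$ and the history of the whole network up to time $-\Delta'$. These determine $(\Delta,\hat X)$ and $X_{-\Delta'}$. Let $u_\delta$ be the probability of $\{1\in U_\delta\}$ given the history up to $-\delta$. On $\{\Delta'=\delta\}$, the posterior probability of $W$ is at most $C\nu/u_\delta$, by (7). Hence
$$H_{\mathsf A}\ge\mathsf P(W,\ u_{\Delta'}\ge c)\,\ln\frac c{C\nu}.$$

For bounded $G$, (1) and (5) give $d\tau\le C$ and $\tau\to0$. Thus $u_\delta\ge(1-\tau)^d\ge c$ for all $\delta\le d$. For $G\to\infty$, we have $\mathsf P(\Delta<d)\le d\bar\lambda p_s\to0$. Then (7) gives
$$\mathsf P(W,\Delta<d)\le C\nu\,d\bar\lambda p_s=o(\nu),$$
$$\mathsf P(W,\Delta\ge d,u_d<\tfrac12)\le C\nu\,\mathsf P(u_d<\tfrac12)\le2C\nu\,\mathsf P(\Delta<d)=o(\nu).$$
In both cases, $H_{\mathsf A}\ge(\Gamma_M-o(1))\,\nu\ln(1/\nu)$.

*Step 3: the cross-layer receiver.* With $x=X_{-\Delta'}$, let $N=N^{\Delta'}_x$ and $K=K^{\Delta'}_{x\bar x}$. Apply Proposition 1(i) on each event $\{\Delta'=\delta\}$, and use $h(u)\ge u\ln(1/u)$. This gives
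$$H_{\mathsf C}\ge\mathbb E\,h(K/N)\ge\mathbb E[\mathbf 1_W\ln(N/K)].\tag{9}$$

Every node counted in $K$ has a missed transition in the window. Two given nodes have missed transitions in different slots with probability at most $C\nu^2$, by (7). They change state in a common slot with probability at most $4df^2\le C\nu/m$, by (5). Hence $\mathbb E[\mathbf 1_WK]\le C\nu(1+m\nu)$. With $\Lambda=\ln\min(m,1/\nu)\to\infty$, Markov's inequality gives
$$\mathsf P\big(W,\ K>\Lambda(1+m\nu)\big)=o(\nu).\tag{10}$$

We next show that, for a small enough $c$,
$$\mathsf P(W,\ N<cm)=o(\nu).\tag{11}$$
Suppose that $G$ is bounded. The event $W$ is covered by the events "node 1 changes state in slot $t$ without transmitting" and "node 1 changes state and node $j\ne1$ transmits in slot $t$", for $t$ in the window. Their probabilities sum to at most $2df(\varepsilon+G)\le C\nu$, and each involves at most two nodes. For either state $y$, each remaining node independently stays in $y$ and is silent throughout the window with probability at least $\pi_y(1-\theta_y-\tau)^d$, which is bounded away from zero. Such a node is counted in $N^\delta_y$ for every $\delta\le d$. The law of large numbers gives (11).

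Suppose instead that $G\to\infty$. The event $W$ requires a transition of node 1 in the window. This has probability at most $2df\le C\nu$ and is independent of the other nodes. Each of those stays in $y$ throughout with probability $\pi_y-o(1)$. The mean number of slots in which exactly one of them transmits is at most $dG(1-\bar\lambda)^{m-2}=o(m)$, and they can deliver only in such slots. The law of large numbers and Markov's inequality again give (11).

Since $m/(1+m\nu)\ge e^\Lambda/2$, (8)–(11) yield $H_{\mathsf C}\ge(\Gamma_M-o(1))\,\nu\Lambda$.

*Step 4: the constant.* Let $M\to\infty$. If $\min_yw_y=0$, then (6) forces $z_0=z_1=0$, so $\Gamma_M\to\infty$. The same limit holds if both $w_y$ are positive and some $z_y$ is zero. Otherwise, by (6) and the Cauchy–Schwarz inequality,
$$\lim_{M\to\infty}\Gamma_M\ge\frac12(\pi_0z_0+\pi_1z_1)\Big(\frac1{z_0}+\frac1{z_1}\Big)\ge\gamma .$$
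If $\lambda_{11}=0$, then $\theta_1=\beta$ and $\theta_0\ge\alpha$, so $r=z_0/z_1\ge\eta$. The middle expression equals $(1+\pi_0r+\pi_1/r)/2$. It is nondecreasing for $r\ge\eta$ and equals $1$ at $r=\eta$. ∎

Theorem 2 identifies when a cross-layer interface pays off in this regime:
$$\frac{\inf H_{\mathsf A}}{\inf H_{\mathsf C}}\sim\max\Big\{1,\ \frac{\ln(1/\nu)}{\ln m}\Big\}.$$
For $\nu=m^{-a}$, the ratio tends to $\max(1,a)$. The threshold corresponds to a source that changes state about once every $m^2$ slots. Under $\boldsymbol\lambda^\circ$, the network sees on the order of $m\nu$ collisions between two updates of a node. Well below the threshold there is usually none, and knowing this certifies the stored value. The proof shows that a single bit, the indicator of $J$, provides the entire first-order gain.

The theorem also bears on policy design. For $m=50$ and $\nu=0.8$, the numerical optimization in [1] returns $\lambda_{11}=0$ and places any extra updates in the less likely state. In the regime of Theorem 2, extra updates in the *more* likely state are necessary for every $\eta>1$. Omitting them multiplies the uncertainty asymptotically by at least $1/\gamma$, which approaches $2$ for strongly asymmetric sources.

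## V. Conclusions

For two-state Markov sources under the feedback-free ALOHA policies of [1], the last received value and its AoI capture almost all that the channel history says about the current state in a large network. At bounded load the loss is $O((\ln m)^3/m)$, and the i.i.d.-interference formula is accurate to the same order. For many slowly varying sources of fixed asymmetry, we found the optimized uncertainty of both receivers to first order, together with a policy that attains it. We have not determined whether the logarithms or the factor $(1+G)^2$ in Theorem 1 are necessary.
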